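\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hP}{\hat{\mathbb{P}}}
\newcommand{\h}{\mathsf{h}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\title{Minimax Offline Learning in Non-Markovian Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Offline guarantees for Regular Decision Processes (RDPs) assume that the behaviour policy tells the hidden automaton states apart. The known upper and lower bounds measure this in metrics that can differ exponentially. We determine the minimax sample complexity up to logarithmic factors. Let an RDP have $S$ states, actions $A$, observations $O$, horizon $H$ and single-policy concentrability $C$, and let the futures of its states be $\mu$ apart in total variation. Outside a range of small parameters, learning an $\eps$-optimal policy takes
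\[
\widetilde\Theta\Bigl(\frac{CS}{\eps^2}+\frac{CS\,|A|\,|O|\sqrt H}{\mu^2\,\eps}\Bigr)
\]
episodes. The first term is the Markov rate, and the second is the cost of not knowing the automaton. The learner does not need to know $\mu$. Without a separation assumption, exponentially many episodes are necessary even at constant concentrability.
\end{abstract}

\section{Introduction}

In a Regular Decision Process (RDP) \citep{brafman}, a finite automaton reads the actions and observations so far, and its state governs the next observation. An agent that knew the automaton would face an ordinary Markov decision process (MDP). An offline learner must recover what it needs of the automaton from a corpus of episodes that another policy produced.

For MDPs it suffices that the corpus covers the states and actions of a good policy. \citet{murjani} show that visiting every state of an RDP does not identify it, and they decide when a behaviour policy can separate two given candidates. They leave open what happens over a whole hypothesis class, which is the situation of a learner. Finite data add a further difficulty. Consider an operator who recalibrates a machine at random times, erasing the effect of all earlier settings. The logs can contain every internal state and every action in abundance, and still say almost nothing about a long run without recalibration.

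Existing guarantees exclude this difficulty by assuming that different automaton states have different futures under the behaviour policy \citep{cipollone,deb24,deb25}. They do not determine how much data that assumption buys. We ask how many episodes an optimal learner needs, as a function of the size of the automaton, the coverage of the corpus and the separation between states.

The answer rests on an identifiability theorem for the class (\S\ref{sec:transfer}). Suppose two models each have states that are $\mu$ apart in total variation, and their episode laws under the behaviour policy are at squared Hellinger distance $\eta$. Under any policy with concentrability $C$, they are then at squared Hellinger distance $O(C\sqrt H\,\eta/\mu^2)$. This holds even when the typical episodes of that policy are exponentially rare in the corpus. Fitting the best separated model and correcting its value estimates gives the rate in the abstract (Theorem~\ref{thm:upper}).

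Every factor in that rate is necessary (Theorem~\ref{thm:lower}), and two of them have no counterpart in MDPs. The factor $\sqrt H$ arises because the behaviour policy may cover a transition by diffusing back and forth across it, so that many visits come from few episodes. The factor $|A|$ arises even under single-policy concentrability, because actions that the optimal policy never takes can mask the transitions that it does take.

\section{Related Work}

\paragraph{Offline guarantees.} The upper bounds of \citet{cipollone} are polynomial in the inverse of the $L^p_\infty$-distinguishability, which compares the probabilities of single trace prefixes. That parameter is at most our $\mu$ and can be exponentially smaller. Their lower bound uses an $L_1$ parameter and has order $H/\mu+C/\eps^2$ in our units. \citet{deb24,deb25} replace single prefixes by a chosen family of languages, and their bounds depend on that family and on the separation it achieves. A sufficiently rich family measures total variation, so our contribution lies in the optimal rate and the matching lower bound. Exact identifiability is studied by \citet{murjani} for a pair of RDPs and by \citet{zubia} for families of hidden Markov models.

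\paragraph{Markov models and change of measure.} For MDPs the minimax rate under single-policy concentrability is $\widetilde\Theta(CS/\eps^2)$ in our units \citep{rashidinejad,li}. \citet{jia24} show that aggregating states can amplify concentrability exponentially in policy evaluation. \citet{jia25} transfer second moments of additive functions of a trajectory using only state--action coverage. Our Lemma~\ref{lem:flow} is a statement of the same kind for hitting probabilities.

\paragraph{Automata learning and borrowed tools.} Distinguishability assumptions come from state-merging algorithms for probabilistic automata \citep{ron,clark}. Hiding a noisy parity in an automaton goes back to \citet{kearns}, and \citet{cipollone} use it in their lower bound. We also use the likelihood bound of \citet{zhang}, a chain rule for the Hellinger distance \citep{jayram}, the doubly robust estimator of \citet{kallus}, and standard lower-bound methods \citep{tsybakov}. We prove the versions we need.

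\section{Preliminaries}

\subsection{Episodic regular decision processes}

Fix finite sets $A$ and $O$, a horizon $H$ and a known reward function $r:A\times O\to[0,1/H]$. An episode is a word in $(A\times O)^H$, so its total reward lies in $[0,1]$. We write $J(\pi)$ for the expected total reward of a history-dependent policy $\pi$.

\begin{definition}[Instance]
An episodic RDP is a tuple $M=(Q,q_0,\delta,e)$ with layers $Q=Q_0\sqcup\dots\sqcup Q_H$, where $Q_0=\{q_0\}$ and $Q_H$ is a single terminal state. On action $a$ in state $q\in Q_t$, it emits $o\sim e(q,a)$ and moves to $\delta(q,a,o)\in Q_{t+1}$. A policy is \emph{regular} if it depends on the history only through the state. An \emph{instance} $I=(M,\beta)$ is an RDP with a regular behaviour policy $\beta$.
\end{definition}

Let $P_q$ be the law under $\beta$ of the rest of the episode from $q$, and let $P=P_{q_0}$. Let $d^\pi(q,a)$ be the probability that $\pi$ takes $a$ in $q$, and let $d=d^\beta$. A state is \emph{reached} if $\beta$ visits it with positive probability.

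\subsection{Separation, coverage and sample complexity}

\begin{definition}[Separation and coverage]
The \emph{separation} of an instance is the minimum of $\TV(P_q,P_{q'})$ over distinct reached states in a common layer, or $1$ if there is no such pair. The instance is \emph{$\mu$-separated} if its separation is at least $\mu$. For $C\ge1$, a policy $\pi$ is \emph{$C$-covered} if $d^\pi(q,a)\le C\,d(q,a)$ for all $(q,a)$.
\end{definition}

\begin{definition}[Minimax sample complexity]
Consider all reward functions and all $\mu$-separated instances with at most $S$ states in which some deterministic regular optimal policy is $C$-covered. A learner receives $N$ independent episodes from $P$ and sees no states. We write $N^*$ for the least $N$ at which some learner returns an $\eps$-optimal policy with probability at least $3/4$ on every such instance.
\end{definition}

The symbol $\lesssim$ hides an absolute constant. The squared Hellinger distance is $\h(P,P')=1-\sum\sqrt{PP'}=\frac12\sum(\sqrt P-\sqrt{P'})^2$. Its square root is a metric, and $\h\le\TV\le\sqrt{2\h}$. Expanding $P=(\sqrt{P'}+(\sqrt P-\sqrt{P'}))^2$ gives
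\begin{align}
\E_P\,g&\le 2\,\E_{P'}g+4\h &&\text{for }0\le g\le1,\label{eq:h1}\\
|\E_P\,g-\E_{P'}g|&\le\sqrt{8\h\,\E_{P'}g^2}+2\h &&\text{for }|g|\le1.\label{eq:h2}
\end{align}
In particular a $P'$-null set has $P$-probability at most $2\h$.

\section{Identifiability over a Class}
\label{sec:transfer}

A regular policy of one model is a function of the history, so it can be executed in any other model.

\begin{theorem}[Transfer]
\label{thm:transfer}
Let $I$ and $\hat I$ be $\mu$-separated instances with $\h(P,\hat P)\le\eta$. Let $\pi$ be regular and $C$-covered in one of them. Then the episode laws of $\pi$ in the two RDPs are at squared Hellinger distance $\lesssim C\sqrt H\,\eta/\mu^2$.
\end{theorem}

The bound involves neither the number of states nor their smallest occupancy. It is trivial unless $\eta<\mu^2/8$, which we assume in this section.

\subsection{The glued graph}

Call reached states $q\in Q_t$ and $\hat q\in\hat Q_t$ \emph{partners} if $\TV(P_q,\hat P_{\hat q})<\mu/2$. By separation, each state has at most one partner. The terminal states are partners, and so are the initial states, since $\sqrt{2\eta}<\mu/2$.

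\begin{definition}[Glued graph]
Take the disjoint union of $Q$ and $\hat Q$ and identify partners. The vertices of the glued graph are the resulting states, together with an \emph{action vertex} $(q,a)$ for each nonterminal state and each action. An edge leads from $q$ to $(q,a)$. For every $o$ and every state $q'$ of the next layer, an edge labelled $o$, with reward $r(a,o)$, leads from $(q,a)$ to $q'$.
\end{definition}

For $q\in Q$, the model $M$ leaves $(q,a)$ along the edge labelled $o$ to $\delta(q,a,o)$ with probability $e(q,a)(o)$, and likewise for $\hat M$ on $\hat Q$. At a state it does not own, each instance copies the other. The instances thus define Markov chains on one graph, with path laws $\PP$ and $\hP$, each of which stays among its own states. A path has positive probability under both only if the two automata occupy partner states throughout its episode.

\begin{lemma}[Close episodes have close paths]
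\label{lem:glue}
$\h(\PP,\hP)\le\kappa$, where $\kappa=8\eta/\mu^2$.
\end{lemma}

\begin{proof}
Let $b=1-\h(\PP,\hP)$. This is the sum of $(P\hat P)^{1/2}$ over episodes along which the automata always occupy partners. Every other episode with $P\hat P>0$ has a shortest prefix $u$ that leads to reached states which are not partners. Their futures are at least $\mu/2$ apart in total variation, hence at least $\mu^2/8$ apart in $\h$. These prefixes and the episodes counted in $b$ describe disjoint events, so $\sum_u(P(u)\hat P(u))^{1/2}\le1-b$ by Cauchy--Schwarz. Therefore $1-\eta\le b+(1-b)(1-\mu^2/8)$.
\end{proof}

\subsection{Hitting probabilities under coverage}

Suppose the behaviour policy meets some set of vertices with probability $p$. A union bound over layers shows that a $C$-covered policy meets it with probability $O(CHp)$. The next lemma improves $H$ to $\sqrt H$.

\begin{lemma}[Flow bound]
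\label{lem:flow}
Let $\PP$ be the path law of a Markov chain that takes $T$ steps in a layered graph. Let $\mathbb Q$ be a law on paths from the same source, possibly ending early. Suppose each edge is at most $C\ge1$ times as likely to be traversed under $\mathbb Q$ as under $\PP$. Then for every vertex set $X$,
\[
\mathbb Q(\text{hit }X)\le4C\sqrt T\;\PP(\text{hit }X).
\]
\end{lemma}

\begin{proof}
Let $v(x)$ be the probability that the chain started at $x$ hits $X$. Let $v_t$ be the value of $v$ at step $t$ of the path, and let $p=v_0$. Under $\PP$, the sequence $(v_t)$ is a supermartingale in $[0,1]$. Hence $\E v_t^2\le p$, and
\[
\E(v_{t+1}-v_t)^2=\E v_{t+1}^2-\E v_t^2+2\E[v_t(v_t-v_{t+1})]
\le\E v_{t+1}^2-\E v_t^2+2\E(v_t-v_{t+1}).
\]
Summing gives $\sum_t\E(v_{t+1}-v_t)^2\le2p$. On a path that hits $X$, we have
\[
1\le p^2+\sum_t(v_{t+1}^2-v_t^2)^+\le p^2+2\sum_tv_{t+1}|v_{t+1}-v_t|.
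\]
Each summand is a nonnegative function of one edge, so its mean under $\mathbb Q$ is at most $C$ times its mean under $\PP$. Cauchy--Schwarz now gives $\mathbb Q(\text{hit }X)\le p^2+2C\sqrt{Tp}\sqrt{2p}$.
\end{proof}

\begin{proof}[Proof sketch of Theorem~\ref{thm:transfer}]
Lemma~\ref{lem:glue} yields a set of good vertices that the behaviour policy leaves with probability $O(\kappa)$. On this set, the one-step distances between the models, weighted by occupancy, sum to $O(\kappa)$. A covered policy accumulates distance $O(C\kappa)$ inside the set, and leaves it with probability $O(C\sqrt H\kappa)$ by Lemma~\ref{lem:flow}. Appendix~\ref{app:transfer} gives the proof.
\end{proof}

\section{A Learner with the Optimal Rate}

A \emph{rule} assigns to each state either a distribution over actions or the instruction \emph{stop}, which ends the path and forfeits all later reward. Coverage is defined for rules as for policies. To execute a rule of an estimated instance $\hat I$, we run $\hat\delta$ on the history and act arbitrarily after a stop.

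For a deterministic covered rule $\pi$, let $\hat V(q)$ and $\hat U(q,a)$ be its state and action values in $\hat M$. Put $w=\hat d^\pi/\hat d$, with $0/0=0$. For an episode $(a_t,o_t)_{t<H}$ on which $\hat\delta$ visits $\hat q_0,\dots,\hat q_H$, define
\[
Z_\pi=\sum_{t<H}w(\hat q_t,a_t)\bigl(r(a_t,o_t)+\hat V(\hat q_{t+1})-\hat U(\hat q_t,a_t)\bigr).
\]
Let $C'=256C$ and $B=C'\sqrt{8H\ln(2C'HN)}$. A bar denotes clipping to $[-B,B]$. Let $\mathcal F$ be the finite family of instances with at most $S$ states in which every product $\beta(a|q)\,e(q,a)(o)$ is a multiple of $1/(HN|A||O|)$, with uniform emissions for actions of probability zero.

\begin{algorithm}[h]
\caption{Offline learning, given $S$, $C$ and a failure probability $\alpha$.}
\label{alg}
\begin{algorithmic}[1]
\State Split the corpus into halves, and set $\lambda=\ln(4|\mathcal F|/\alpha)$.
\State Keep the members of $\mathcal F$ whose log-likelihood on the first half is within $\lambda+1$ of the maximum.
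\State Among those kept, let $\hat I$ have the largest separation.
\State Score each deterministic $C'$-covered rule $\pi$ of $\hat I$ by $\hat V(\hat q_0)$ plus the mean of $\bar Z_\pi$ on the second half.
\State \Return the policy $\hat\pi$ that executes a rule of highest score.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]
\label{thm:upper}
Let $I$ be a $\mu$-separated instance with at most $S$ states, and let $\iota=\ln(S|A||O|CN/\alpha)$. With probability at least $1-\alpha$, every deterministic regular $C$-covered policy $\pi^*$ satisfies
\[
J(\pi^*)-J(\hat\pi)\lesssim\sqrt{\frac{CS\iota}{N}}+\frac{CS|A||O|\sqrt H\,\iota^{3/2}}{\mu^2N}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
A rounding of the truth survives step 2. Hence $\hat I$ is $\mu/2$-separated, although the algorithm never uses $\mu$. The likelihood bound gives $\eta=\widetilde O(S|A||O|/N)$. Planning in $\hat M$ alone would leave an error of order $(C\sqrt H\kappa)^{1/2}$. The statistic $Z_\pi$ cancels its first-order part and leaves $\widetilde O(C\sqrt H\kappa)$. Estimating the means of these statistics requires a union bound over only $(|A|+1)^S$ rules, which gives the first term. Appendix~\ref{app:upper} gives the proof.
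\end{proof}

\section{A Matching Lower Bound}

\begin{theorem}[Lower bound]
\label{thm:lower}
There is an absolute constant $c_0$ with the following property. Put $\Lambda=\ln(S|A||O|/\mu)$, and suppose that
\begin{gather*}
|A|\ge3,\qquad \mu\le\tfrac14,\qquad C\ge c_0,\qquad |O|\ge c_0\ln S,\qquad H\ge c_0\Lambda,\\
S\ge c_0H\bigl(\sqrt H+\ln(1/\mu)\bigr),\qquad \eps\le\frac1{c_0\ln(1/\mu)}.
\end{gather*}
Then
\[
N^*\gtrsim\frac{CS}{\eps^2}+\frac{CS|A||O|\sqrt H}{\mu^2\,\eps\,\Lambda^{5/2}}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
The agent carries a bit along a line of length about $\sqrt H$ and must guess it at the far end. Crossing the middle flips the bit according to a hidden table with about $S|A||O|$ entries. The optimal policy walks straight across. The behaviour policy performs a random walk, which covers every edge although only about a $1/\sqrt H$ fraction of its walkers reach the middle. Each of these yields one parity of the table, usually through a channel of correlation $\mu$. Appendix~\ref{app:lower} shows that about $S|A||O|/\mu^2$ such parities are needed.
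\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} agree up to logarithmic factors, which proves the rate in the abstract. Taking $\mu$ exponentially small shows that coverage cannot replace separation in offline learning.

\begin{corollary}[Separation cannot be dropped]
Offline learning of RDPs with three actions, $O(\ln H)$ observations, $H^2$ states and constant concentrability requires $e^{\Omega(H)}$ episodes at accuracy $2/H$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lower} with $\mu=e^{-H/(2c_0)}$ and $H$ large.
\end{proof}

\section{Limitations}

Algorithm~\ref{alg} searches exponentially large families. Since separated automata encode noisy parities, we do not expect a polynomial-time version in general. The lower bound needs $S$ to be at least of order $H^{3/2}$, and the exact dependence on $H$ for smaller automata remains open. The behaviour policy must be regular, and the learner needs upper bounds on $S$ and $C$. The learner adapts to $\mu$ but does not certify its value. Theorem~\ref{thm:transfer} gives identifiability within the separated class, and it does not decide identifiability within an arbitrary class.

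\section{Conclusion}

Offline learning of an RDP costs the Markov rate plus a term of order $CS|A||O|\sqrt H/(\mu^2\eps)$, where $\mu$ measures distinguishability in total variation. Up to logarithmic factors, an unknown automaton therefore costs nothing extra once $\eps\le\mu^2/(|A||O|\sqrt H)$, and it dominates the sample complexity at coarser accuracies.

\clearpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\Large Supplementary Materials\end{center}

\section{Proof of Theorem~\ref{thm:transfer}}
\label{app:transfer}

\subsection{Two chains on one graph}

In this subsection $\PP$ and $\hP$ are the path laws of any two Markov chains on a finite layered graph, with the same source and the same sinks. Let $d(x)$ and $\hat d(x)$ be their probabilities of visiting $x$. Let $\ell(x)$ be the distance $\h$ between their edge distributions at $x$, with $\ell=0$ at sinks. Let $f(x)$ be the sum of $(\PP(u)\hP(u))^{1/2}$ over prefixes $u$ ending at $x$.

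The geometric mean of the two kernels is substochastic. It brings mass $f(x)$ to $x$ and loses a fraction $\ell(x)$ there. Hence
\begin{equation}
\label{eq:loss}
\h(\PP,\hP)=\sum_xf(x)\ell(x).
\end{equation}

\begin{lemma}[Chain rule]
\label{lem:chain}
$\h(\PP,\hP)\le10\sum_x\hat d(x)\ell(x)$.
\end{lemma}

\begin{proof}
Unfold the graph into its tree of prefixes. Cut each path at its first prefix $u$ with $\PP(u)>4\hP(u)$, and let $\h_0$ be the distance between the cut laws. Applying \eqref{eq:loss} to the cut tree gives $\h_0\le2\sum_x\hat d(x)\ell(x)$. At a cut,
\[
(\PP(u)\hP(u))^{1/2}\le2\bigl(\PP(u)^{1/2}-\hP(u)^{1/2}\bigr)^2,
\]
and these terms sum to at most $4\h_0$. Continuing past the cuts increases the distance by at most that sum. Thus $\h(\PP,\hP)\le5\h_0$.
\end{proof}

\begin{lemma}[Good vertices]
\label{lem:good}
Suppose $\h(\PP,\hP)\le\kappa$, and let $\G=\{x:4f(x)\ge\max(d(x),\hat d(x))\}$. Then:
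\begin{enumerate}
\item[(i)] $d\le16\hat d$ and $\hat d\le16d$ on $\G$;
\item[(ii)] $\sum_{x\in\G}(d(x)+\hat d(x))\ell(x)\le8\kappa$;
\item[(iii)] each chain visits a vertex outside $\G$ with probability at most $52\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $f\le(d\hat d)^{1/2}$, and part (ii) from \eqref{eq:loss}.

Call a prefix $u$ \emph{low} if $\hP(u)\le\PP(u)/4$, and let $E$ be the event that some prefix is low. Summing over first low prefixes gives $\hP(E)\le\PP(E)/4$. Then \eqref{eq:h1} gives $\PP(E)\le8\kappa$.

Let $X=\{x:4f(x)<d(x)\}$. Given a visit to $x\in X$ under $\PP$, the mean of $(\hP(u)/\PP(u))^{1/2}$ over the prefix $u$ is $f(x)/d(x)<1/4$. So that prefix is low with probability at least $1/2$. By the Markov property, this remains true given that $x$ is the \emph{last} vertex of $X$ on the path. Summing over $x$ gives $\PP(\text{hit }X)\le2\PP(E)\le16\kappa$. By \eqref{eq:h1}, $\hP(\text{hit }X)\le36\kappa$. Exchanging the chains handles $\{4f<\hat d\}$, which proves (iii).
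\end{proof}

\subsection{Covered rules}

We return to the glued graph. From now on $\G$ and $\ell$ refer to the two behaviour chains, for which Lemma~\ref{lem:glue} supplies $\kappa$. A rule of one instance is extended by stopping at all other states. Write $\PP^\pi$ and $\hP^\pi$ for its path laws under $M$ and $\hat M$. The \emph{hybrid} model $M^\circ$ follows $M$ at action vertices in $\G$ and $\hat M$ at the others. Its path law is $\PP_\circ^\pi$. Sums over $\G$ below range over action vertices only.

\begin{lemma}[Transfer of path laws]
\label{lem:rule}
If the rule $\pi$ is $C$-covered in $\hat I$, then
\[
\sum_{\G}\hat d^\pi\ell\le8C\kappa,\qquad
\TV(\PP^\pi,\PP_\circ^\pi)\lesssim C\sqrt H\kappa,\qquad
\h(\PP^\pi,\hP^\pi)\lesssim C\sqrt H\kappa.
\]
By symmetry, the last bound also holds if $\pi$ is $C$-covered in $I$.
\end{lemma}

\begin{proof}
The first bound follows from coverage and Lemma~\ref{lem:good}(ii). Lemma~\ref{lem:chain} then gives $\h(\PP_\circ^\pi,\hP^\pi)\le80C\kappa$.

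Each edge is at most $C$ times as likely under $\hP^\pi$ as under $\hP$. By Lemma~\ref{lem:flow} with $T=2H$ and Lemma~\ref{lem:good}(iii), a path from $\hP^\pi$ leaves $\G$ with probability $\lesssim C\sqrt H\kappa$. By \eqref{eq:h1}, so does a path from $\PP_\circ^\pi$. The models $M$ and $M^\circ$ agree until the path leaves $\G$, which gives the second bound. The third follows from $\h\le\TV$ and the triangle inequality for $\sqrt\h$.
\end{proof}

Paths with positive probability under both $\PP^\pi$ and $\hP^\pi$ correspond to distinct episodes. Along each of them the automata occupy partners, so its two probabilities are those of executing $\pi$ in the two RDPs. The episode laws are therefore at distance at most $\h(\PP^\pi,\hP^\pi)$. This proves Theorem~\ref{thm:transfer}. \qed

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\subsection{The fitted instance}

We may take $N$ even. Counting layers, transitions and probabilities, and using $H<S$, gives $\lambda\lesssim S|A||O|\iota$.

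Put $n_0=HN|A||O|$. Replace each joint probability $p=\beta(a|q)\,e(q,a)(o)$ of $I$ by $\lceil(n_0-|A||O|)p\rceil/n_0$, and assign any remaining mass to a pair of positive probability. This defines $\tilde I\in\mathcal F$ with the same reached states. Each probability retains at least a fraction $1-1/(HN)$ of its value, so $\tilde P_q\ge(1-1/N)P_q$ for all $q$. Thus $\tilde I$ has separation at least $\mu-2/N$.

For a member of $\mathcal F$ with episode law $P'$, let $\mathcal L(P')$ be the sum of $\ln(P'/P)$ over the first half of the corpus. We have $\E e^{\mathcal L}\le1$ and $\E e^{\mathcal L/2}\le e^{-N\h(P,P')/2}$. By Markov's inequality and a union bound, with probability at least $1-\alpha/2$ every member satisfies
\[
\mathcal L(P')\le\lambda\qquad\text{and}\qquad\mathcal L(P')\le2\lambda-N\h(P,P').
\]
Since $\mathcal L(\tilde P)\ge-1$, the instance $\tilde I$ is kept, and every kept instance has $\mathcal L\ge-\lambda-2$. Hence
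\[
\h(P,\hat P)\le\eta:=c\,S|A||O|\iota/N
\]
for an absolute constant $c\ge1$.

If $\eta\ge\mu^2/32$, the theorem is trivial. Otherwise $N\ge4/\mu$, so both $I$ and $\hat I$ are $\mu/2$-separated. We glue them using $\mu/2$ in place of $\mu$, so that $\kappa=32\eta/\mu^2$. We condition on the first half from now on. Write $V(\pi)$ for the expected reward of a rule under $\PP^\pi$.

\subsection{A near-optimal rule is available}

\begin{lemma}[Comparator]
\label{lem:comp}
Some deterministic $C'$-covered rule $\pi'$ of $\hat I$ has $J(\pi^*)-V(\pi')\lesssim C\sqrt H\kappa$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rule}, $\h(\PP^{\pi^*},\hP^{\pi^*})\lesssim C\sqrt H\kappa$. Let $\G^*$ be the good set of this pair of chains. Let $\pi'$ follow $\pi^*$ at the states $q$ of both instances for which $(q,\pi^*(q))\in\G\cap\G^*$, and let it stop elsewhere. At every action vertex it uses, Lemma~\ref{lem:good}(i) gives
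\[
\hat d^{\pi'}\le\hat d^{\pi^*}\le16d^{\pi^*}\le16Cd\le256C\hat d.
\]
By Lemmas~\ref{lem:flow} and~\ref{lem:good}(iii), a path from $\PP^{\pi^*}$ leaves $\G\cap\G^*$ with probability $\lesssim C\sqrt H\kappa$. On any other path, each action vertex has $\hat d^{\pi^*}>0$, so its state belongs to both instances and $\pi'$ does not stop there.
\end{proof}

\subsection{The corrected value estimate}

\begin{lemma}[Bias and variance]
\label{lem:dr}
Every deterministic $C'$-covered rule $\pi$ of $\hat I$ satisfies
\[
|V(\pi)-\hat V(q_0)-\E_P\bar Z_\pi|\lesssim B\kappa+1/N,\qquad
\E_P\bar Z_\pi^2\le2C'+4B^2\eta.
\]
\end{lemma}

\begin{proof}
For an action vertex $x$, let $\E_x$ and $\hat\E_x$ average over the next edge under $M$ and $\hat M$. Functions of a state are evaluated at the end of that edge. We have $0\le r+\hat V\le1$ and $0\le w\le C'$, where $w=0$ outside $\hat Q$.

\emph{Variance.} Under $\hat P$, the terms of $Z_\pi$ are martingale differences. Let $\sigma^2(x)$ be the variance of $r+\hat V$ under $\hat\E_x$. Then
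\[
\E_{\hat P}Z_\pi^2=\sum_x\hat d\,w^2\sigma^2\le C'\sum_x\hat d^\pi\sigma^2\le C',
\]
because the last sum is the variance of the total reward under $\hP^\pi$. Now apply \eqref{eq:h1} to $\bar Z_\pi^2/B^2$.

For the bias, put $\Delta(x)=(\E_x-\hat\E_x)[r+\hat V]$, so that $\Delta^2\le2\ell$. We show that both $V(\pi)-\hat V(q_0)$ and $\E_P\bar Z_\pi$ are close to $F=\sum_\G\hat d^\pi\Delta$.

\emph{The value.} Let $V^\circ$ be the value function of $\pi$ in the hybrid, and let $D=V^\circ-\hat V$. Telescoping $V^\circ$ along a path from $\hP^\pi$ gives
\[
D(q_0)=\sum_{x\in\G}\hat d^\pi(x)(\E_x-\hat\E_x)[r+V^\circ]
=F+\sum_{x\in\G}\hat d^\pi(x)(\E_x-\hat\E_x)D.
\]
Apply Lemma~\ref{lem:chain} from a state $q$, together with $\TV^2\le2\h$. It shows that $D(q)^2$ is at most $20$ times the expected future sum of $\ell$ over action vertices in $\G$, under $\hP^\pi$. By Lemma~\ref{lem:rule}, the sum of $\hat d^\pi(x)\hat\E_xD^2$ over any one layer is then at most $160C'\kappa$. Using \eqref{eq:h2} and Cauchy--Schwarz,
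\[
|D(q_0)-F|\le\sqrt{8\cdot8C'\kappa\cdot160HC'\kappa}+16C'\kappa\lesssim B\kappa.
\]
Also $|V(\pi)-V^\circ(q_0)|\lesssim B\kappa$ by Lemma~\ref{lem:rule}. Hence $|V(\pi)-\hat V(q_0)-F|\lesssim B\kappa$.

\emph{The statistic.} Along a path from $\PP$ with action vertices $x_t$, states $q_t$ and rewards $r_t$, define
\[
Y=\sum_{t:\,x_t\in\G}w(x_t)\bigl(r_t+\hat V(q_{t+1})-\hat U(x_t)\bigr).
\]
We have $Y=Z_\pi$ unless the path leaves $\G$ or is $\hP$-null. These events have probability $O(\kappa)$, so $|\E\bar Z_\pi-\E\bar Y|\lesssim B\kappa$.

Next, $\E Y=\sum_\G d\,w\Delta$ and $F=\sum_\G\hat d\,w\Delta$. Taking marginals does not increase $\h$, so $(d^{1/2}-\hat d^{1/2})^2$ sums to at most $2\kappa$ on each layer. Therefore
\[
|\E Y-F|\le C'\sqrt{2H\kappa}\,\Bigl(\sum_\G2(d+\hat d)\Delta^2\Bigr)^{1/2}\le8C'\sqrt H\kappa.
\]

It remains to remove the clipping. Write $Y=Y_1+Y_2$ with $Y_2=\sum_{t:\,x_t\in\G}w(x_t)\Delta(x_t)$. Then $Y_1$ is a sum of $H$ martingale differences bounded by $C'$. Azuma's inequality gives
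\[
\E(|Y_1|-B/2)^+\le2C'H\,e^{-B^2/(8C'^2H)}=1/N.
\]
Cauchy--Schwarz gives $\E Y_2^2\le C'^2H\sum_\G2d\ell\le16C'^2H\kappa$. Hence $\E(|Y_2|-B/2)^+\le\E Y_2^2/(2B)\lesssim B\kappa$. Together these give $\E|Y-\bar Y|\lesssim B\kappa+1/N$.
\end{proof}

\subsection{Conclusion of the proof}

There are at most $(|A|+1)^S$ deterministic rules. By Bernstein's inequality and Lemma~\ref{lem:dr}, with probability at least $1-\alpha/2$ every score is within $O(\zeta)$ of $V(\pi)$, where
\[
\zeta=\sqrt{\frac{(C+B^2\eta)S\iota}{N}}+\frac{BS\iota}{N}+B\kappa+\frac1N
\lesssim\sqrt{\frac{CS\iota}{N}}+B\kappa.
\]
The last step uses $S\iota/N\le\eta\le\kappa$. By Lemma~\ref{lem:comp}, the selected rule $\pi$ has $V(\pi)\ge J(\pi^*)-O(\zeta)$.

Executing $\pi$ reproduces, with its $\PP^\pi$-probability, every path that is not $\hP^\pi$-null. Rewards are nonnegative, so
\[
J(\hat\pi)\ge V(\pi)-2\h(\PP^\pi,\hP^\pi)\ge V(\pi)-O(B\kappa).
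\]
Substituting $B\lesssim C\sqrt{H\iota}$ and the value of $\kappa$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We prove the two terms separately, taking $c_0$ sufficiently large throughout.

\subsection{Conventions}

Number the actions from $0$. A state consists of a \emph{location}, which includes the time, and possibly a bit $b$. Where nothing else is specified, actions have no effect and the behaviour policy plays $0$. Transitions of probability zero are arbitrary.

Let $n=\lfloor|O|/16\rfloor$. An observation consists of a \emph{signature} in $[n]\times\{0,1\}$ and one of eight control symbols. The control symbol announces the random outcomes described below, which makes the transitions deterministic. By the Varshamov--Gilbert bound, there are at least $e^{n/8}\ge S$ binary words of length $n$ at mutual Hamming distance at least $n/4$. Give each location its own word $c$. Its signature is $(i,c_i)$ for a fresh uniform $i\in[n]$. Distinct locations are then at least $1/4\ge\mu$ apart in total variation.

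Two tracks of locations, \emph{win} and \emph{dead}, continue to the terminal state. During the last $\lfloor H/2\rfloor$ steps, the win track emits a reserved control symbol with reward $1/H$. All other rewards are zero. Every win will occur by time $H/2$, so the value of a policy is its winning probability times a fixed factor of at least $1/3$.

\subsection{The Markov term}

This part follows the usual bandit construction \citep{rashidinejad}. Let $W$ be the largest power of two that is at most $S/8$, and let $\gamma=16\eps\le1/4$. A tree of announced coin tosses selects one of $W$ contexts uniformly. In each context, actions $0$ and $1$ win with probabilities $1/2\pm\gamma$, in an order given by a hidden bit. Other actions lose. The behaviour policy plays $0$ and $1$ with probability $1/C$ each, and plays $2$ otherwise. The instance has at most $S$ states, is $\mu$-separated, and has a $C$-covered optimal policy.

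Flipping one hidden bit changes the law of the corpus by $O(N\gamma^2/(CW))$ in Kullback--Leibler divergence. If $N$ is below a small constant times $CW/\gamma^2$, Pinsker's inequality bounds the total variation by $1/5$. Under uniform hidden bits, the learner's probability of a suboptimal action, averaged over contexts, then has mean at least $2/5$. It is therefore at least $1/10$ with probability at least $1/3$. In that case the loss is at least $\gamma/15>\eps$. Thus $N^*\gtrsim CS/\eps^2$.

\subsection{The line construction}

Set
\[
k=\lceil4\ln(S|A||O|)\rceil,\quad K=\lceil2\log_2(1/\mu)\rceil\ge4,\quad
\phi=13K\eps\le1,\quad\theta=200/C.
\]
After its first step, the episode runs through $R=12L^2$ \emph{rounds} of $3k+1$ steps each. Here $L$ is the largest integer for which the rounds take at most $H/4$ steps. Let $m=\phi/(4R)$, and now let $W$ be the largest power of two with $RWk\le S/16$. The hypotheses give $L\ge2$, $L\gtrsim\sqrt{H/k}$, $RW\gtrsim S/k$ and $0\le\log_2W\le k$.

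\paragraph{Roads.} The first action selects the main road (action $0$), the side road (action $1$) or the dead track. The behaviour policy takes each road with probability $\theta$. At the end of a round, a road may release the agent onto the line, with an announced uniform bit $b$. The following release probabilities are conditional only on the choice of road.
\begin{itemize}
\item The main road releases to site $1$ with probability $16m$ in each round $j\in(R/2,3R/4]$. The total is $\phi$.
\item The side road releases to each of the sites $1$ and $2L$ with probability $m$ in every round. The total is $\phi/2$.
\end{itemize}
An agent that is never released stays on its road.

\paragraph{Line.} The sites are $1,\dots,2L$. In the first step of a round, action $0$ selects a move right and any other action a move left. The behaviour policy chooses each direction with probability $1/2$. The agent waits until the end of the round and then arrives. Site $0$ is the \emph{exit}, and site $2L+1$ begins the \emph{corridor}. After round $R$, every site of the line acts as an exit.

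\paragraph{Cells.} The move from $L$ to $L+1$ uses its waiting time differently. Announced coin tosses select uniformly one of $W$ \emph{cells} belonging to that round. In cell $u$ the agent takes $k$ \emph{masking} steps and then $k$ \emph{secret} steps, after which the cell is forgotten.
\begin{itemize}
\item At masking step $i$, with action $a$ and signature $s$, the bit $y(u,i,a,s)$ is added to $b$ modulo $2$. The behaviour policy plays $0$ with probability $1/2$, and otherwise a uniform nonzero action.
\item At secret step $i$, the bit $y'(u,i,s)$ is added to $b$, whatever the action.
\end{itemize}
The tables $y$ and $y'$ are the only unknowns, and we draw them uniformly and independently.

\paragraph{Exit, corridor and gate.} A \emph{noisy report} announces a bit $z$ that equals $b$ with probability $(1+\mu)/2$. The exit makes a noisy report and leads to the dead track. The corridor has $K$ steps, in which action $0$ leaves $b$ unchanged. Any other action is a \emph{reset}: it makes a noisy report, sets $b=z$, and leads to the dead track with probability $1/K$. The behaviour policy resets with probability $1/2$ at each step.

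The corridor ends at the \emph{gate}, where the action is a guess of $b$. The gate reports $z=b$ exactly, and leads to the win track if the guess is correct and to the dead track otherwise. The behaviour policy guesses uniformly.

\subsection{The instances belong to the class}

\paragraph{Size.} The cells and their selection trees use at most $6RWk\le S/2$ states. Everything else uses $O(H(L+K))\le S/2$ states. Every gate is passed by time $H/4+K+2\le H/2$.

\paragraph{Separation.} Distinct locations are separated by their signatures. From two states with the same location and opposite bits, the episode has the same law until the next report. A report always occurs, and the bits are still opposite when it does. Their futures are therefore at least $\mu$ apart.

\paragraph{Coverage.} Let $\pi^*$ play $0$ everywhere, except that it guesses $b$ at the gate. Since $2L\le R/4$, it wins whenever it is released. Its winning probability is $\phi$, which is optimal.

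Let $\rho_j(i)$ be the probability of site $i$ after round $j$, under the behaviour policy and given the side road. Then $\rho_{j+1}(i)=\frac12(\rho_j(i-1)+\rho_j(i+1))$, if we assign the boundary value $2m$ to $i=0$ and $i=2L+1$. The function
\[
2m\,\bigl(j-i(2L+1-i)\bigr)/R
\]
satisfies the same recursion. For $j\le R$, its initial and boundary values are no larger. Hence $\rho_j(i)\ge2m/3$ for $R/2\le j\le R$.

The policy $\pi^*$ occupies sites only after round $R/2$, each with probability at most $16m$. The occupancy ratio at a site is therefore at most $24/\theta$. Moving right costs a factor $2$. The behaviour policy survives the corridor with probability $(1-1/(2K))^K\ge1/2$, which costs another factor $2$. In a cell, in the corridor and at the gate, it takes the action of $\pi^*$ with probability at least $1/2$. Under both policies $b$ is uniform given the location, by the symmetry that flips the initial bit and all reports. All these ratios are thus at most $192/\theta\le C$. The win track inherits this bound from the gates, and the ratio at the start and on the main road is $1/\theta$.

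\subsection{The corpus hides the secret table}

Let $P_0$ be the behaviour law modified in one respect: if the agent has crossed a cell, its first report is a fair coin. After the first report the episode no longer depends on the tables, so $P_0$ does not depend on $(y,y')$. Put
\[
\omega=36\mu^2\theta m/(LW).
\]

\begin{lemma}[Masking]
\label{lem:mask}
Suppose $N\omega\le|A||O|/1000$. For every $y'$, the law of the corpus averaged over $y$ is within total variation $1/20$ of $P_0^{\otimes N}$.
\end{lemma}

\begin{proof}
The likelihood ratio of one episode against $P_0$ is $1\pm\nu(-1)^{\langle y,x\rangle}$. Here $x$ marks the entries of $y$ that the episode used. The sign is determined by $y'$ and the episode, and it changes with the first report. The factor $\nu$ is $0$ if no cell was crossed. Otherwise it is $\mu$ if the first report was noisy, and $1$ if it was exact. The terms linear in $\nu$ have mean zero under $P_0$, and the sum of two independent uniform tables is uniform. So the $\chi^2$ divergence of the averaged law from $P_0^{\otimes N}$ satisfies
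\[
1+\chi^2=\E_y(1+g(y))^N,\qquad g(y)=\E_{P_0}\bigl[\nu^2(-1)^{\langle y,x\rangle}\bigr].
\]

A random walk released at either end reaches site $L$ with probability at most $1/L$. The release probabilities in one round are at most $17\theta m$ at site $1$ and $\theta m$ at site $2L$. The walk is time-homogeneous, so summing over release times shows that it enters its first cell in any given round with probability at most $18\theta m/L$. Given the first cell, the mean of $\nu^2$ is at most $\mu^2+2^{-K}\le2\mu^2$. Thus $\E_{P_0}[\nu^2;\text{ first cell is }u]\le\omega$ for each cell $u$.

Given the locations and $\nu$, the pairs $(a,s)$ at masking steps are independent. Keeping only the factors from the first cell gives
\[
|g(y)|\le\omega\sum_u\gamma_u(y),\qquad
\gamma_u(y)=\prod_{i=1}^k\bigl|\E_{a,s}(-1)^{y(u,i,a,s)}\bigr|.
\]
Each factor is at most $\frac12+\frac12|\xi|$, where $\xi$ is the mean of $(|A|-1)n\ge|A||O|/48$ uniform signs. By Hoeffding's inequality,
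\[
\gamma_u\le(3/4)^k\le1/(S|A||O|)
\]
except with probability $2ke^{-|A||O|/384}$. In all cases $\gamma_u\le1$. The $\gamma_u$ are independent, and there are $RW\le S/k$ of them. Hence
\[
1+\chi^2\le\prod_u\E e^{N\omega\gamma_u}
\le\bigl(e^{1/(1000S)}+2ke^{-|A||O|/1000}\bigr)^{RW}\le1.01,
\]
where the last step uses $|O|\ge c_0\ln S$. Finally $\TV\le\frac12\sqrt{\chi^2}$.
\end{proof}

\subsection{No policy can guess the bit}

Suppose $N$ satisfies the condition of Lemma~\ref{lem:mask}. Modify the joint law of the tables and the corpus as follows. Draw $y'$ uniformly, draw the corpus independently from $P_0^{\otimes N}$, and draw $y$ from its original conditional law given both. This changes the joint law by at most $1/20$ in total variation. Condition on the corpus and on the learner's randomness. The returned policy is now fixed and $y'$ is uniform, although $y$ may depend on $y'$.

Let $\phi p$ be the probability that the policy takes the main road and reaches the gate without a reset. The number $p\in[0,1]$ does not depend on the tables, since no report precedes this event. Let $\phi\,\psi(y,y')$ be the probability that it does so and then guesses correctly. The side road releases with probability $\phi/2$, and a reset is survived with probability $1-1/K\ge1/2$. The winning probability is therefore at most $\phi\psi+\phi(1-p)(1-1/K)$. It falls short of the optimum by at least
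\begin{equation}
\label{eq:deficit}
\phi\bigl((1-p)/K+p-\psi\bigr).
\end{equation}

We claim that $\E\psi\le p/2+1/1000$. For a history without reports, define its \emph{bias} as the mean of $(-1)^b$ over the tables. Fix such a history ending just before the secret steps of a cell. The $n^k$ possible signature strings of those steps are equally likely. They multiply $(-1)^b$ by distinct characters of $y'$, which are orthonormal because $y'$ is uniform. By Bessel's inequality, the squares of the resulting biases sum to at most $1$. Their mean absolute value is thus at most $n^{-k/2}$.

An agent from the main road crosses at least one cell before the gate. If it makes no reset, its bias at the gate is its bias after the last cell, and its guess is correct with probability at most $\frac12(1+|\text{bias}|)$. Bounding this last bias by the sum of the absolute biases after all cells gives
\[
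\E\psi\le p/2+Rn^{-k/2}\le p/2+1/1000.
\]

If $p\le1/2$, then \eqref{eq:deficit} is at least $\phi/(2K)$, because $\psi\le p$. If $p>1/2$, Markov's inequality gives $\psi\le7p/8$ with probability at least $2/5$. In that case \eqref{eq:deficit} is at least $\phi/16\ge\phi/(4K)$. Returning to the original law, the learner loses value at least $\phi/(12K)>\eps$ with probability at least $2/5-1/20>1/4$. The same holds for some fixed pair of tables. Consequently
\[
N^*\ge\frac{|A||O|}{1000\,\omega}
\gtrsim\frac{C|A||O|\,L\,RW}{\mu^2\phi}
\gtrsim\frac{CS|A||O|\sqrt H}{\mu^2\,\eps\,K\,k^{3/2}}.
\]
Since $K,k\lesssim\Lambda$, this is the second term of Theorem~\ref{thm:lower}. \qed

\end{document}
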